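# Exact Almost Sure Accuracy For Locating Roofs And Valleys Of A Regression Curve, And The Price Of Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roofs/valleys of a regression curve are jumps in its first derivative. We determine how accurately they can be located almost surely when the curve is fixed and the sample size $n$ grows. The design is equally spaced, the errors are i.i.d. with finite Fisher information, and the smooth part of the curve lies in a Hölder ball of order $\beta>1$. The best error bound is $(\log n/n)^{\beta/(2\beta+1)}$ times a constant that we identify. A zero-crossing procedure attains it without knowing the error distribution. No procedure improves on it, except at countably many positions and, at each other position, on a meagre set of curves. We also find the exact constant when the smoothness is unknown, and one procedure attains that constant for all Hölder balls simultaneously. For Normal errors and $\beta$ not an odd integer, not knowing the smoothness costs exactly as much as doubling the noise standard deviation.

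**Key Words:** Adaptation; Almost sure convergence; Baire category; Exact constants; Kinks; Lower bounds; Optimal recovery; Zero-crossing.

## 1 Introduction

An abrupt change in the slope of a regression curve often marks a change in the underlying process. Joo and Qiu (2009) call such points roofs/valleys, and detect them from the zero-crossings of an estimated third derivative. Their Theorem 5 states that, for a fixed curve, the Hausdorff distance between the detected and true roofs/valleys is almost surely $O(\tilde h_n)$. The bandwidth must satisfy $n\tilde h_n^5/\log n\to\infty$, so this bound is of larger order than $(\log n/n)^{1/5}$. This paper determines how far a statement of that kind can be improved.

The sharpest existing results concern minimax risk. When the smooth part of the curve has smoothness $\beta$, the minimax rate for locating a roof/valley is $n^{-\beta/(2\beta+1)}$, and zero-crossing estimators attain it (Goldenshluger *et al.* 2006, 2008a; Cheng and Raimondo 2008). Goldenshluger *et al.* (2008b) obtain adaptive rates, which contain a logarithmic factor. Bengs and Holzmann (2019) construct adaptive confidence sets.

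These results do not settle the almost sure question. A minimax lower bound uses curves that change with $n$, whereas here the curve is fixed. Moreover, an almost sure bound concerns all large $n$ together, and a procedure might arrange for its failures at different sample sizes to occur on the same event. We are not aware of an earlier almost sure lower bound for roofs/valleys that covers all procedures, or of an exact optimal constant in this setting.

For an equally spaced design, i.i.d. errors with finite Fisher information, and Hölder smoothness $\beta>1$, we obtain matching upper and lower bounds of order $(\log n/n)^{\beta/(2\beta+1)}$. The constants match too, both when the smoothness is known and when it is not. The ratio of the two constants is $4^{\beta/(2\beta+1)}$, unless $\beta$ is an odd integer, in which case it is at least that large. The upper bounds hold for every curve in the class. The lower bounds hold at all but countably many positions, for generic curves in the sense of Baire category.

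Several ideas come from related research.

- The duality between kernels and least favorable curves is that of optimal recovery (Donoho 1994).
- Exact adaptive constants for risks were obtained by Lepski and Spokoiny (1997) and Tsybakov (1998). Our comparison of two smoothness classes is a between-class modulus in the sense of Cai and Low (2005).
- Two-point bounds at large deviation levels appear in Puhalskii and Spokoiny (1998).
- The use of an estimated score follows Stone (1975).
- Topological obstructions to consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994).

Section 2 describes the procedures, and Section 3 states the theorems. Section 4 evaluates the constants in an example, and Section 5 gives some remarks. All proofs are in the Appendix.

## 2 Roof/Valley Detection

### 2.1 The model and two constants

The sample of size $n$ is
$$Y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,\tag{1}$$
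where $\varepsilon_1,\varepsilon_2,\dots$ is a single i.i.d. sequence. Theorem 5 covers errors that are redrawn for every $n$. A *procedure* is a sequence of measurable rules, of which the $n$-th uses only the sample of size $n$. As in Joo and Qiu (2009),
$$f(x)=g(x)+\sum_{j=1}^p d_jI(x>s_j)+\sum_{k=1}^q\tilde d_k(x-\tilde s_k)_+ .\tag{2}$$
The numbers $p,q$, the nonzero sizes, and the sets $J=\{s_j\}$ and $R=\{\tilde s_k\}$ in $(0,1)$ are unknown. The two sets may intersect.

For $\beta>1$, put $m=\lceil\beta\rceil-1$ and
$$[g]_\beta=\sup_{x\ne y}\frac{|g^{(m)}(x)-g^{(m)}(y)|}{|x-y|^{\beta-m}},\qquad H(\beta,L)=\{g\in C^m[0,1]:[g]_\beta\le L\}.$$
With the supremum distance, $H(\beta,L)$ is complete and separable.

The Fisher information is $\mathcal I=\sup (E\psi'(\varepsilon_1))^2/E\psi^2(\varepsilon_1)\in(0,\infty]$, where the supremum is over $\psi\in C_c^1$ with positive denominator. It is finite exactly when the errors have an absolutely continuous density $\pi$ with $\int\pi'^2/\pi<\infty$, and it then equals this integral (Huber 1981, Section 4.4).

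Let $1_+(x)=I(x>0)$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. For functions $G$ on $\mathbb R$, define
$$V_\beta=\inf\{\|1_+-G\|^2:[G]_\beta\le1\},$$
$$V^*_\beta=\inf\{\|1_+-G\|^2:[G-P]_\beta\le1\text{ for some polynomial }P\}.$$
Lemma 1 shows that $0<V_\beta^*\le V_\beta<\infty$, with $V_\beta^*=V_\beta$ whenever $\beta$ is not an odd integer. Put $\rho_n=(\log n/n)^{\beta/(2\beta+1)}$ and
$$c=L^{\frac1{2\beta+1}}\left(\frac{2}{(2\beta+1)\mathcal IV_\beta}\right)^{\frac\beta{2\beta+1}},\qquad c^*=L^{\frac1{2\beta+1}}\left(\frac{8}{(2\beta+1)\mathcal IV^*_\beta}\right)^{\frac\beta{2\beta+1}}.\tag{3}$$

A *kernel of order $r$* is an odd $K\in C_c^\infty$ with $\int_0^\infty K=1$ and $\int x^jK=0$ for $0\le j\le r$. For $r\ge m$, its bias constant $B_\beta(K)=\sup\{\int KG:[G]_\beta\le1\}$ is positive and finite.

### 2.2 Preliminary detection

Let $w=n^{-1/3}(\log n)^3$, and let $\ell=\ell_n\ge2$ be the slowly increasing integer specified in Section 2.4. Fix $\psi_1,\psi_2,\ldots\in C_c^\infty$, dense in $C_c^1$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Following Joo and Qiu, we group flagged points into *ties*, which are maximal runs whose gaps do not exceed a given length.

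**Step 1** Let $b_0=\lceil(\log n)^4\rceil$. For $b_0\le i\le n-b_0$, flag $x_i$ if
$$\Big|b_0^{-1}\sum_{j=1}^{b_0}(\arctan Y_{i+j}-\arctan Y_{i+1-j})\Big|>1/\log n.$$
Let $\widehat J$ consist of the centers of the ties with gaps at most $2b_0/n$.

**Step 2** Divide $[0,1]$ into $\lfloor n^{1/3}\rfloor$ equal blocks. On each block, let $\tilde f$ be the constant $a$ for which the block sum of $\arctan(Y_i-a)$ is zero. For $x\in[2w,1-2w]$, put
$$M(x)=\{\tilde f(x+2w)-\tilde f(x+w)-\tilde f(x-w)+\tilde f(x-2w)\}/w.$$
Report $x\in\widehat J$ as a roof/valley if $|M(x)|>1/\log n$. Then flag the design points farther than $3w$ from $\widehat J$ at which $|M|>1/\log n$, and form ties with gaps at most $4w$. In each tie, let $x^*$ maximize $|M|$, and put $\hat d=|M(x^*)|$.

**Step 3** Let $\hat\varepsilon_i=Y_i-\tilde f(x_i)$. Choose $\psi\in\{\psi_1,\dots,\psi_\ell\}$ to maximize $\hat A^2/\hat Q$, where
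$$\hat A=n^{-1}\sum\psi'(\hat\varepsilon_i),\qquad \hat Q=n^{-1}\sum\psi^2(\hat\varepsilon_i)+1/\ell .$$
Put $\hat{\mathcal I}=\min(\ell,\hat A^2/\hat Q)$ and $Y_i^*=\tilde f(x_i)+\psi(\hat\varepsilon_i)/\hat A$.

### 2.3 Locating roofs/valleys

For $h\in\mathcal H_n=[w\log n,\;n^{-1/(3\ell)}]$, define
$$Z_{K,h}(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x_i-t}h\Big)Y_i^*,\qquad \nu(K,h)=\Big(1+\frac1\ell\Big)\|K\|\sqrt{\frac{2\log(1/h)}{\hat{\mathcal I}nh}}.$$
Each point $x^*$ is replaced by one reported point, in one of the following two ways. If a rule is undefined, $x^*$ itself is reported.

**Procedure A ($\beta$ and $L$ known).** Let $\mathcal K_\ell$ consist of one kernel $K$ of order $m$ with
$$B_\beta(K)+\sqrt{V_\beta}\,\|K\|\le1+1/\ell.\tag{4}$$
Let $\hat c$ be $c$ with $\hat{\mathcal I}$ in place of $\mathcal I$, and put $h=(\hat c\rho_n/L)^{1/\beta}$. Report the smallest zero of $Z_{K,h}$ in $[x^*-3w,x^*+3w]$.

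**Procedure B ($\beta$ and $L$ unknown).** Put
$$\mathcal B_\ell=\{2,\dots,\ell\}\cup\{\beta\in[1,\ell]:\operatorname{dist}(\beta,\mathbb Z)\ge1/\ell\},\qquad\Theta_\ell=\mathcal B_\ell\times[1/\ell,\ell].$$
Let $\mathcal K_\ell$ be a finite set of kernels of order $\ell$ that contains, for each $\beta\in\mathcal B_\ell$, a kernel with
$$B_\beta(K)+\sqrt{V^*_\beta}\,\|K\|\le1+1/\ell.\tag{5}$$
Call $(\beta,L,t)$ *admissible* if $(\beta,L)\in\Theta_\ell$, $|t-x^*|\le3w$, and
$$|Z_{K,h}(t)|\le Lh^\beta B_\beta(K)+\nu(K,h)\quad\text{for all }K\in\mathcal K_\ell,\ h\in\mathcal H_n.$$
Define
$$W(\beta,L)=\min_{K\in\mathcal K_\ell,\,h\in\mathcal H_n}\{Lh^\beta B_\beta(K)+2\nu(K,h)\}.$$
Report the minimum of $t+(1+1/\ell)^2W(\beta,L)/\hat d$ over the admissible triples.

The kernels in (4) and (5) exist by Lemmas 1 and 2.

### 2.4 Selection of procedure parameters

Take $\ell_n\to\infty$, constant on each range $2^{j-1}<n\le2^j$, and so slowly that the following hold for large $n$.

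1. The numbers $\ell$ and $|\mathcal K_\ell|$ and the support radii of the kernels are at most $\log\log n$.
2. The kernels, the functions $\psi_1,\dots,\psi_\ell$, and their first two derivatives are bounded by $\log\log n$.
3. For Procedure B, $n\ge n(\ell)$, where $n(\ell)$ is given by Lemma 3.

These requirements involve neither the data, nor $f$, nor the error distribution.

## 3 Some Statistical Properties

Let $\hat s_1<\dots<\hat s_{\hat q}$ be the reported roofs/valleys, and let $\tilde s_1<\dots<\tilde s_q$. The first two theorems hold for every error distribution, with $c=c^*=0$ if $\mathcal I=\infty$.

**Theorem 1.** For every $f$ of the form (2) with $g\in H(\beta,L)$, Procedure A almost surely has $\hat q=q$ for all large $n$, and
$$\limsup_{n\to\infty}\rho_n^{-1}|\hat s_k-\tilde s_k|\le c/|\tilde d_k|,\qquad k=1,\dots,q.$$

**Theorem 2.** For every $\beta>1$, every $L>0$, and every $f$ of the form (2) with $g\in H(\beta,L)$, Procedure B satisfies the conclusions of Theorem 1 with $c^*$ in place of $c$.

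Neither constant can be lowered, even if it is known that there is no jump and exactly one roof/valley of a given size $d\neq0$. Write $f_{g,s}(x)=g(x)+d(x-s)_+$. The procedure $\hat s_n$ below may depend on $d$, $\beta$, $L$ and the error distribution. Recall that a set is *residual* if its complement is meagre, that is, a countable union of nowhere dense sets. Residual subsets of $H(\beta,L)$ are dense.

**Theorem 3.** Assume $\mathcal I<\infty$, and let $\hat s_n$ be any procedure. For all but countably many $s\in(0,1)$, there is a residual set of $g\in H(\beta,L)$ such that, when $f=f_{g,s}$,
$$\limsup_{n\to\infty}\rho_n^{-1}|\hat s_n-s|\ge c/|d|\quad\text{a.s.}$$

**Theorem 4.** Assume $\mathcal I<\infty$. Suppose that $|\hat s_n-s|=o(\rho_n)$ a.s. whenever $f=f_{g,s}$ with $g\in C^\infty[0,1]$ and $s\in(0,1)$. Then the conclusion of Theorem 3 holds with $c^*$ in place of $c$.

The hypothesis of Theorem 4 is a weak form of adaptation. It holds if the procedure attains the optimal rate on all balls of some one order $\beta'>\beta$. In particular, it holds for Procedure B. Hence, for generic curves with one roof/valley, the limits in Theorems 1 and 2 equal the stated bounds. Both lower bounds also apply to the Hausdorff error of a set estimator, by taking its smallest point.

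Exceptional sets cannot be avoided. Given any list of positions, replace the estimate by the first listed position within $n^{-1/3}$ of it, if there is one. The error is then eventually zero at every listed position. Also, Procedure B has error $o(\rho_n)$ whenever $g\in C^\infty[0,1]$.

The constants depend on how the samples of different sizes are related, but their ratio is the same under the following alternative.

**Theorem 5.** Suppose that the errors are drawn independently for each $n$. Multiply $c$ and $c^*$ by $(2\beta+1)^{\beta/(2\beta+1)}$, and replace $\log(1/h)$ by $\log n$ in $\nu(K,h)$. Then Theorems 1–4 remain true.

Joo and Qiu introduce model (2) with $g\in C^1$, and assume more smoothness in their theorems. By Theorem 2, any Hölder condition on $g'$ suffices to estimate $q$. Continuity of $g'$ alone does not.

**Theorem 6.** If the errors have a density, no procedure has $\hat q\to q$ in probability for every $f$ of the form (2) with $g\in C^1[0,1]$.

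## 4 An Example

Let $\beta=2$ and $\varepsilon_i\sim N(0,\sigma^2)$. This case covers every curve in (2) whose second derivative is bounded away from $J\cup R$. By the reflection used in Lemma 1,
$$V_2=2\inf\Big\{\int_0^\infty u^2:\ u(0)=1/2,\ |u''|\le1\Big\}.$$

This is Fuller's problem with a free initial slope. Its known solution is as follows (see Zelikin and Borisov 1994). The minimal cost $U(x,y)$ from initial value $x$ and slope $y$ is $C^1$, and satisfies $x^2+yU_x=|U_y|$ and $5U=2xU_x+yU_y$. The derivative $U_y$ vanishes exactly on the curve $x=-\xi y|y|$, where $\xi^2=(\sqrt{33}-1)/24$.

It follows that $\min_yU(x,y)=\frac25\sqrt\xi\,x^{5/2}$ for $x>0$. Hence $V_2=\sqrt\xi/(5\sqrt2)$, and
$$c=(8L\sigma^4/\xi)^{1/5}\approx1.78\,(L\sigma^4)^{1/5},\qquad c^*=(128L\sigma^4/\xi)^{1/5}\approx3.10\,(L\sigma^4)^{1/5}.$$
The rate is $(\log n/n)^{2/5}$, the square of the barrier mentioned in Section 1.

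## 5 Concluding Remarks

For errors with finite Fisher information, we have found the best almost sure bounds for locating roofs/valleys over Hölder balls, with and without knowledge of the ball. The zero-crossing principle attains the first bound once its kernel and score are chosen properly.

The procedures are designed to establish these limits. Since $\ell_n$ grows very slowly, we make no claim about their finite-sample performance. We have not determined whether $V_\beta^*<V_\beta$ for odd integers $\beta$. Nested designs and jumps in higher derivatives are also left for future work.

## Appendix

### A Three Deterministic Lemmas

**Lemma 1.**

(i) We have $0<V^*_\beta\le V_\beta<\infty$, and $V^*_\beta=V_\beta$ whenever $\beta$ is not an odd integer. For integer $\beta$, the constraint defining $V^*_\beta$ may be written as $|G^{(\beta)}-\kappa|\le1$ a.e. for some $\kappa\in[-1,1]$.

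(ii) Both infima are unchanged if $u=1_+-G$ is required to have compact support.

(iii) For $\theta>1$ and $r\ge m$, some kernel of order $r$ has $B_\beta(K)+\sqrt{V^*_\beta}\|K\|<\theta$. If $r=m$, this also holds with $V_\beta$.

*Proof.* (i) A dilated smooth step shows that $V_\beta<\infty$. Suppose that $[G-P]_\beta\le1$ and $u\in L^2$. Since $G-P=O(|x|^\beta)$ at infinity, $\deg P\le\beta$.

For noninteger $\beta$, this gives $[G]_\beta\le1$. For integer $\beta$, it gives $|G^{(\beta)}-\kappa|\le1$ with $\kappa=P^{(\beta)}$. Here $|\kappa|\le1$, since otherwise $|G|\to\infty$. For even $\beta$, the function $\{G(x)+1-G(-x)\}/2$ has seminorm at most 1, and it replaces $u$ by its odd part. This proves the stated equality.

On $[-1,1]$, all competitors lie in the sum of a compact set of continuous functions and the polynomials of degree at most $m+1$. This sum is closed in $L^2[-1,1]$ and does not contain $1_+$. So $V^*_\beta>0$.

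(ii) By (i), a competitor has $[G]_\beta\le2$, and its $L^2$ norms on unit intervals are bounded. Comparison with Taylor polynomials shows that $G,\dots,G^{(m)}$ are bounded.

Let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Put $\chi_T=\chi(\cdot/T)$ and $G_T=1_+-\chi_Tu$. By Leibniz's rule, $G_T^{(m)}-\chi_TG^{(m)}$ has supremum and Lipschitz constant $O(1/T)$. If $[G]_\beta\le1$, it follows that $[G_T]_\beta\le1+o(1)$.

For integer $\beta$, we have $G_T^{(\beta)}=\chi_TG^{(\beta)}+O(1/T)$. The first term lies in $[\kappa-1,\kappa+1]$, because this interval contains 0. In either case, a dilation by a factor $1+o(1)$ restores the constraint.

(iii) Let $V$ be the constant in question, and put
$$\mathcal S=\{G+P+u:\ [G]_\beta\le1,\ \deg P\le r,\ \|u\|^2\le V\}.$$
We may require $G^{(j)}(0)=0$ for $j\le m$. Then, in the weak topology of distributions, $\mathcal S$ is the sum of two compact convex sets and a finite-dimensional space. So it is closed and convex.

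If $\theta1_+=G+P+u\in\mathcal S$, then $\theta^{-1}u(\theta^{1/\beta}x)$ competes in the definition of $V$ and has squared norm less than $V$. Thus $\theta1_+\notin\mathcal S$. By separation, some $K\in C_c^\infty$ has $\theta\int_0^\infty K>\sup_{S\in\mathcal S}\int KS$.

The moments of $K$ up to order $r$ must vanish, and the supremum equals $B_\beta(K)+\sqrt V\|K\|$. Taking the odd part of $K$ preserves $\int_0^\infty K$ and does not increase this sum. Normalizing completes the proof. ∎

**Lemma 2.** For each kernel $K$ of order $\ell$, $B_\beta(K)$ is continuous in $\beta\in\mathcal B_\ell$. A finite set $\mathcal K_\ell$ satisfying (5) exists.

*Proof.* Integers are isolated in $\mathcal B_\ell$, so let $\beta$ be a noninteger. Upper semicontinuity of $B_\beta(K)$ follows from the Arzelà–Ascoli theorem, after subtracting Taylor polynomials at 0.

Mollifying a function with $[G]_\beta\le1$ preserves this bound. On a compact interval, it also gives
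$$|G^{(m)}(x)-G^{(m)}(y)|\le\min\{|x-y|^{\beta-m},\,C|x-y|,\,C\}.$$
Hence $\limsup_{\beta'\to\beta}[G]_{\beta'}\le1$ on that interval. Applied to a near maximizer, with $G^{(m)}$ continued by constants outside an interval containing the support of $K$, this proves lower semicontinuity of $B_\beta(K)$.

If $1_+-G$ has compact support, the displayed bound holds on all of $\mathbb R$. A slight dilation then gives $\limsup_{\beta'\to\beta}V_{\beta'}\le V_\beta$. So the strict inequality in Lemma 1(iii), with $\theta=1+1/\ell$, persists near $\beta$. Finitely many such neighborhoods cover $\mathcal B_\ell$. ∎

**Lemma 3.** For each $\ell\ge2$ there is $n(\ell)$ with the following property. If $n\ge n(\ell)$, $\hat{\mathcal I}\in[1/\ell,\ell]$ and $(\beta,L),(\beta',L')\in\Theta_\ell$, then
$$\Omega:=\min_{K,h}\{Lh^\beta B_\beta(K)+L'h^{\beta'}B_{\beta'}(K)+2\nu(K,h)\}\le(1+1/\ell)\{W(\beta,L)+W(\beta',L')\}.$$

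*Proof.* Fix $\ell$, and put $h_n(\beta)=(\log n/n)^{1/(2\beta+1)}$. Substitute $h=yh_n(\beta)$ in the definition of $W$. For $y$ in a compact subset of $(0,\infty)$, the expression to be minimized is
$$(1+o(1))\,h_n(\beta)^\beta\{LB_\beta(K)y^\beta+zy^{-1/2}\},$$
where $z$ does not depend on $L$ or $y$, and is bounded away from 0 and $\infty$. On all of $\mathcal H_n$, the same formula holds up to bounded factors, since $\log(1/h)\asymp\log n$.

Therefore minimizing bandwidths have order $h_n(\beta)$, and
$$W(\beta,L)=(1+o(1))L^{1/(2\beta+1)}W(\beta,1).\tag{6}$$
This is uniform in $\beta$, in $\hat{\mathcal I}$, and in $L$ on compact subsets of $(0,\infty)$.

Suppose that the lemma fails along a sequence of values of $n$. We may assume that $\beta\le\beta'$, that all parameters converge, and that $h_n(\beta)^{\beta'-\beta}\to\lambda\in[0,1]$.

If $\lambda=0$, the minimizer for $W(\beta,L)$ gives $\Omega\le(1+o(1))W(\beta,L)$, a contradiction.

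If $\lambda>0$, then $\beta'-\beta=O(1/\log n)$ and $h_n(\beta')\asymp h_n(\beta)$. For $h$ of this order, Lemma 2 gives $h^{\beta'}B_{\beta'}(K)\sim\lambda h^\beta B_\beta(K)$. Thus
$$W(\beta',L')\sim W(\beta,\lambda L'),\qquad \Omega\le(1+o(1))W(\beta,L+\lambda L').$$
Since $L\mapsto L^{1/(2\beta+1)}$ is subadditive, (6) again gives a contradiction. ∎

### B Proofs of Theorems 1 and 2

**Lemma 4.** Let $g\in H(\beta,L)$. Almost surely, $\hat{\mathcal I}\to\mathcal I$, and the following hold for all large $n$.

(i) Step 2 reports exactly one point within $b_0/n$ of each point of $R\cap J$, and no others.

(ii) The ties of Step 2 correspond one-to-one to the points $s\in R\setminus J$. If $s$ has size $d$, then $|x^*-s|\le2w$ and $\hat d=|d|+o(1/\ell)$.

(iii) For such $s$, uniformly over $|t-s|\le5w$, $K\in\mathcal K_\ell$ and $h\in\mathcal H_n$,
$$\big|Z_{K,h}(t)-d(t-s)\{1+o(1/\ell)\}\big|\le Lh^\beta B_\beta(K)+\nu(K,h).\tag{7}$$

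*Proof.* Every use of Hoeffding's inequality below has failure probabilities summable in $n$, so the Borel–Cantelli lemma applies.

*Preliminary estimates.* The function $\mu(y)=E\arctan(y+\varepsilon_1)$ has a continuous derivative with $0<\mu'\le1$. By moving a constant from the errors to $g$, we may assume $\mu(0)=0$.

By Hoeffding's inequality, the averages in Step 1 are uniformly within $O((\log n)^{-3/2})$ of their means. The mean is $O(b_0/n)$ if no jump is within $b_0/n$ of $x_i$. At $i=\lfloor ns_j\rfloor$, it has a nonzero limit. So $\widehat J$ consists of one point within $b_0/n$ of each jump.

Consider a block without a jump, and let $a$ differ by $\pm n^{-1/3}\log n$ from the value of $f$ at its center. The mean of $\sum\arctan(Y_i-a)$ then has the opposite sign, and has order $n^{1/3}\log n$. Hoeffding's inequality and monotonicity in $a$ give $\tilde f-f=O(n^{-1/3}\log n)$, uniformly on such blocks.

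At the points examined in Step 2, replacing $\tilde f$ by $f$ therefore changes $M$ by $O((\log n)^{-2})$. The jumps contribute nothing to $M$ at those points, and $g$ contributes $O(w^{\min(\beta-1,1)})$. A roof/valley of size $d$ at $s$ contributes $d$ times a number in $[0,1]$. This number is 1 if $|x-s|\le w$ and 0 if $|x-s|\ge2w$. This proves (i) and (ii).

*Transformed responses.* Blocks with jumps contain a fraction $O(n^{-1/3})$ of the data. Hence, uniformly over $\psi_1,\dots,\psi_\ell$,
$$\hat A=E\psi'+O(n^{-1/3+o(1)}),\qquad\hat Q=E\psi^2+1/\ell+O(n^{-1/3+o(1)}).$$
Density of the $\psi_j$ gives $\hat{\mathcal I}\to\mathcal I$. For the selected $\psi$, we eventually have $1/|\hat A|=O(\sqrt\ell)$ and
$$v/\hat A^2\le1/\hat{\mathcal I},\qquad\text{where }v=E\psi^2+1/(2\ell).\tag{8}$$

Put $\xi_i=\psi(\varepsilon_i)-E\psi$ and $\zeta_i=\psi'(\varepsilon_i)-E\psi'$. By Hoeffding's inequality, eventually, for all these scores and all integer intervals $D\subset[1,2n]$,
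$$\Big|\sum_{i\in D}\xi_i\Big|+\Big|\sum_{i\in D}\zeta_i\Big|\le(\log n)^{0.6}|D|^{1/2}.\tag{9}$$
With $e_i=\tilde f(x_i)-f(x_i)$, Taylor's formula gives
$$Y_i^*=f(x_i)+\frac{E\psi+\xi_i}{\hat A}+r_i,\qquad \hat Ar_i=e_i(\hat A-E\psi')-e_i\zeta_i+O(e_i^2\|\psi''\|_\infty).$$

On a block without a jump, $e_i$ has supremum and total variation $O(n^{-1/3}\log n)$. By (9) and summation by parts, the sum of $r_i$ over any subinterval of the block is $O(n^{o(1)})$. The kernel window meets $O(hn^{1/3+o(1)})$ blocks, and eventually none of them contains a jump.

A second summation by parts shows that the $r_i$ contribute $O(n^{-2/3+o(1)})$ to $Z_{K,h}(t)$. Replacing the Riemann sum of $f+E\psi/\hat A$ by an integral costs no more. Since $\int K=0$,
$$Z_{K,h}(t)=\int K(y)f(t+hy)\,dy+\frac{S(nt,nh)}{nh\hat A}+O(n^{-2/3+o(1)}),\tag{10}$$
where $S(\tau,b)=\sum_{i\ge1}K((i-\tau)/b)\xi_i$. The remainder is $o(\nu/\ell)$, because $\|K\|^2\ge1/\log\log n$ and hence $\nu\ge n^{-1/2-o(1)}$.

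*The noise term.* Let $N$ be a power of 2, and put $\Lambda=\log N$. For $N/2<n\le N$, the pair $(nt,nh)$ lies in
$$[0,N]\times[N^{1/2},N^{1-1/(3\ell)}].$$
Cover this set by a grid in which $b$ increases by factors $1+1/\Lambda$, and $\tau$ runs over the multiples of $b/\Lambda$. There are $O(\Lambda^2)$ values of $b$, each with $O(\Lambda N/b)$ values of $\tau$.

The variance of $S(\tau,b)$ is at most $vb\|K\|^2(1+N^{-1/3})$, and its summands are $O((\log\Lambda)^2)$. For large $N$, Bernstein's inequality gives
$$P\Big\{|S(\tau,b)|>\Big(1+\frac1{2\ell}\Big)\|K\|\sqrt{2vb\log(N/b)}\Big\}\le2(b/N)^{1+1/(2\ell)}.\tag{11}$$
The sum over the grid, the kernels and the scores is $O(\Lambda^4N^{-1/(6\ell^2)})$. This is summable over powers of 2.

Moving $(\tau,b)$ to a neighboring grid point changes the weights by a sequence of total variation $O((\log\Lambda)^3/\Lambda)$, supported on $O(b\log\Lambda)$ indices. By (9), $S$ changes by $o(\sqrt b)$. Also, $\log(N/(nh))=\{1+o(1/\ell)\}\log(1/h)$. Together with (8), these facts show that the last two terms of (10) have total absolute value at most $\nu(K,h)$, for large $n$.

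*The signal term.* On the window, $f$ equals $g+d(x-s)_+$ plus a linear function, which $K$ annihilates. The contribution of $g$ is at most $Lh^\beta B_\beta(K)$.

Let $\Phi(t)=\int K(y)(t-s+hy)_+dy$. Since $K$ is odd and $\int yK=0$, we have $\Phi(s)=0$. Moreover,
$$\Phi'(t)=\int_{(s-t)/h}^\infty K=1+O(\|K\|_\infty w/h)=1+o(1/\ell).$$
This proves (7). ∎

*Proof of Theorem 1.* Lemma 4 gives $\hat q=q$ and settles the points of $R\cap J$. Let $s\in R\setminus J$ have size $d$, and put $a=\hat c\rho_n$.

The chosen bandwidth eventually lies in $\mathcal H_n$, and $\log(1/h)\sim\log n/(2\beta+1)$. By (3), $Lh^\beta=a$ and $\nu(K,h)\sim a\sqrt{V_\beta}\|K\|$. By (4), the right side of (7) is at most $(1+o(1))a$, which is $o(w)$.

The endpoints of the search interval lie on opposite sides of $s$, at distance at least $w$. So $Z_{K,h}$ changes sign there. By (7), each of its zeros $t$ in that interval satisfies $|d||t-s|\le(1+o(1))a$. Finally, $\hat c\to c$. ∎

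*Proof of Theorem 2.* Again only $s\in R\setminus J$ needs attention. Put $r(\beta,L)=(1+1/\ell)^2W(\beta,L)/\hat d$. For large $n$, the true triple $(\beta,L,s)$ is admissible by (7). So the reported point is at most $s+r(\beta,L)$.

Let $(\beta',L',t)$ be any admissible triple. Admissibility, (7) and Lemma 4(ii) give $\hat d|t-s|\le(1+1/\ell)\Omega$. By Lemma 3,
$$|t-s|\le r(\beta,L)+r(\beta',L').$$
Thus $t+r(\beta',L')\ge s-r(\beta,L)$, and the error is at most $r(\beta,L)$.

Let $a=\hat c^*\rho_n$, where $\hat c^*$ is $c^*$ computed with $\hat{\mathcal I}$. Take $h=(a/L)^{1/\beta}$ and the kernel in (5). By (3), $2\nu(K,h)\sim a\sqrt{V^*_\beta}\|K\|$. Hence $W(\beta,L)\le(1+o(1))a$, and $\hat c^*\to c^*$. ∎

### C Proofs of Theorems 3 and 4

For a vector $v$, let $\pi_0$ be the product error density in the same dimension, and put $\pi_v(y)=\pi_0(y+v)$. Define $\omega(v)=\int\min(\pi_0,\pi_v)$, and let $|v|$ be the Euclidean norm.

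**Lemma 5.** Let $\mathcal I<\infty$. If $\max_i|v_i|\to0$ and $|v|^2=O(\log n)$, then $\log\omega(v)\ge-\mathcal I|v|^2/8-o(\log n)$.

*Proof.* Fix $\lambda\in(0,1)$, and put $a=\sqrt\pi$ and $b=\sqrt{\pi(\cdot+t)}$. We can write
$$(1-\lambda)a^2+\lambda b^2-a^{2-2\lambda}b^{2\lambda}=(b-a)^2k(b/a),$$
where $k$ is continuous on $[0,\infty]$ and $k(1)=2\lambda(1-\lambda)$. As $t\to0$, $(b-a)/t\to a'$ in $L^2$. Also, $\|a'\|^2=\mathcal I/4$, and $a'=0$ a.e. on $\{a=0\}$.

So the integral of the display is $\lambda(1-\lambda)\mathcal It^2/2+o(t^2)$. Taking products gives
$$\log\int\pi_0^{1-\lambda}\pi_v^\lambda=-\lambda(1-\lambda)\mathcal I|v|^2/2+o(\log n).$$

Let $Q$ have density proportional to $\sqrt{\pi_0\pi_v}$, and put $X=\log(\pi_v/\pi_0)$. For fixed $z\in(0,1/2)$, the last formula gives $\log E_Qe^{\pm zX}=z^2\mathcal I|v|^2/2+o(\log n)$. By Jensen's inequality, $E_Q|X|\le z\mathcal I|v|^2/2+o(\log n)$. Since $z$ is arbitrary, $E_Q|X|=o(\log n)$.

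Now apply Jensen's inequality to $\omega(v)=E_Qe^{-|X|/2}\int\sqrt{\pi_0\pi_v}$. ∎

The next lemma shows that a procedure cannot confine its failures at many sample sizes to one small event.

**Lemma 6.** Let $C$ be an event of positive probability that depends on finitely many errors. Let $v_1,\dots,v_k$ be vectors supported on disjoint finite sets of the other coordinates, with $\omega(v_j)\ge\omega>0$. Let $E_1,E_2$ be events such that $\varepsilon\in E_1$ implies $\varepsilon+v_j\notin E_2$ for every $j$. Then
$$P(E_1\mid C)+P(E_2\mid C)\le1+(k\omega)^{-1/2}.$$

*Proof.* Work under $P(\cdot\mid C)$. On the coordinates supporting $v_j$, put
$$X_j^\pm=\frac{\min(\pi_0,\pi_{\pm v_j})}{\omega(v_j)\,\pi_0}.$$
For either sign, these variables are independent, have mean 1, and lie in $[0,1/\omega]$. So their average has variance at most $1/(k\omega)$.

Multiply $I(\varepsilon\in E_1)+I(\varepsilon+v_j\in E_2)\le1$ by $X_j^+$, and integrate. A change of variables gives
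$$E(I_{E_1}X_j^+)+E(I_{E_2}X_j^-)\le1.$$
Average over $j$ and apply the Cauchy–Schwarz inequality, noting that an indicator has variance at most $1/4$. ∎

We prove the two theorems together. Put $(\lambda,c_0,V)=(2,c,V_\beta)$ for Theorem 3, and $(\lambda,c_0,V)=(1,c^*,V_\beta^*)$ for Theorem 4.

*Reduction to an open set of curves.* For rational $\theta\in(0,1)$ and an integer $N$, let $E(g,s,\theta,N)$ be the set of error sequences for which, under $f_{g,s}$,
$$|d||\hat s_n-s|\le\theta c_0\rho_n\quad\text{for all }n\ge N.$$
Let $\mathcal C$ be the countable family of events of positive probability that are finite unions of rational boxes in finitely many errors. Any event of positive probability has conditional probability at least 0.9 given some $C\in\mathcal C$. Put
$$\mathcal A(s,\theta,N,C)=\{g\in H(\beta,L):P(E(g,s,\theta,N)\mid C)\ge0.9\}.$$

This set is closed. Indeed, if only finitely many $n$ are constrained, the probability is continuous in $g$, because the errors have a density. A decreasing limit of continuous functions is upper semicontinuous.

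Call $s$ *exceptional* if one of the sets $\mathcal A(s,\theta,N,C)$ has an interior point. If $s$ is not exceptional, the union of these sets is meagre, and every $g$ outside the union satisfies the asserted bound.

Suppose that uncountably many $s$ are exceptional. The space has a countable base. So there are fixed $\theta,N,C$, a nonempty open set $U$, and an uncountable set $S\subset(0,1)$ such that
$$U\subset\mathcal A(s,\theta,N,C)\quad\text{for all }s\in S.$$
Choose a point $s_0\in S$ that is a limit of other points of $S$. In what follows, $s\to s_0$ through $S$ from one side, and $\delta=s-s_0$.

*Two curves.* Fix $\theta_1\in(\theta,1)$. By Lemma 1, choose a competitor $G$ for $V$ such that $u=1_+-G$ is supported in some $[-T,T]$ and $\|u\|^2\le V/\theta_1$. Define $h$ and $\eta$ by
$$|d\delta|=\lambda Lh^\beta,\qquad\eta(x)=d\int_{s_0}^sG\Big(\frac{x-t}h\Big)dt.$$
Then $\delta=o(h)$, and $\eta$ and $\eta^{(m)}$ tend to 0 uniformly. Eventually $\eta^{(m)}$ vanishes outside $[s_0-(T+1)h,\,s_0+(T+1)h]$. If $[G]_\beta\le1$, then $[\eta/\lambda]_\beta\le L$.

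There is a function $g_0\in U\cap C^\infty$ with $[g_0]_\beta<L$ whose $m$-th derivative is constant near $s_0$. To construct it, multiply a member of $U$ by a number slightly below 1. Compose its $m$-th derivative with the 1-Lipschitz map $\varphi$ that moves $x$ toward $s_0$ by $\min(r,|x-s_0|)$, for small $r$. Then continue it by constants outside $[0,1]$, mollify it, and integrate $m$ times with the same initial values. These operations do not increase the seminorm, and they change the function arbitrarily little.

Suppose first that $[G]_\beta\le1$. Then eventually $g_0\pm\eta/\lambda\in U$. To check the seminorm, consider two points $x,y$. If both lie where $g_0^{(m)}$ is constant, or both lie outside the support of $\eta^{(m)}$, only one summand contributes. Otherwise $|x-y|$ is bounded below, and the difference quotient is at most $[g_0]_\beta+o(1)<L$.

The remaining case is Theorem 4 with integer $\beta$, where $|G^{(\beta)}-\kappa|\le1$ and $|\kappa|\le1$. Put $\kappa_1=\operatorname{sign}(d\delta)L\kappa$, so that $|\eta^{(\beta)}-\kappa_1|\le L$. In the construction of $g_0^{(m)}$, add $-\kappa_1(x-\varphi(x))$ before mollifying. Then $|g_0^{(\beta)}|\le L$ everywhere, and $g_0^{(\beta)}=-\kappa_1$ near $s_0$. So again $g_0+\eta\in U$ eventually.

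Now choose two curves and two events.

- For Theorem 3, let $f_1=f_{g_0-\eta/2,\,s_0}$ and $f_2=f_{g_0+\eta/2,\,s}$. Let $E_1,E_2$ be the corresponding events with parameters $\theta,N$.
- For Theorem 4, let $f_1=f_{g_0,s_0}$, $f_2=f_{g_0+\eta,\,s}$ and $E_2=E(g_0+\eta,s,\theta,N)$. Let $E_1$ be the event that, under $f_1$, $|d||\hat s_n-s_0|\le(\theta_1-\theta)c_0\rho_n$ for all $n\ge N'$. Since $g_0\in C^\infty$, we can fix $N'$ so that $P(E_1\mid C)\ge0.9$.

In both cases,
$$P(E_1\mid C)+P(E_2\mid C)\ge1.8,\tag{12}$$
and
$$D(x):=f_1(x)-f_2(x)=d\int_{s_0}^su\Big(\frac{x-t}h\Big)dt.$$

*Many sample sizes.* Let $n_0$ be the least $n\ge3$ with $\lambda\theta_1c_0\rho_n<|d\delta|$. Then $n_0\to\infty$ and $|d\delta|\sim\lambda\theta_1c_0\rho_{n_0}$. By (3), in both cases,
$$h=n_0^{-1/(2\beta+1)+o(1)},\qquad(d\delta)^2h\sim\theta_1^{2+1/\beta}\frac{8\log n_0}{(2\beta+1)\mathcal IVn_0}.\tag{13}$$

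For $n_0\le n\le n_0/\theta_1$, let $v^{(n)}=(D(i/n))_{i\le n}$. The sample of size $n$ from $f_1$ with errors $\varepsilon$ equals the sample from $f_2$ with errors $\varepsilon+v^{(n)}$. The errors in position allowed by $E_1$ and $E_2$ sum to less than $|\delta|$. Hence $\varepsilon\in E_1$ implies $\varepsilon+v^{(n)}\notin E_2$.

Since $u^2$ has bounded variation, Jensen's inequality gives $|v^{(n)}|^2\le(d\delta)^2\{nh\|u\|^2+O(1)\}$. By (13) and Lemma 5, uniformly in these $n$,
$$\omega(v^{(n)})\ge n_0^{-\theta_1^{1/\beta}/(2\beta+1)-o(1)}.$$

The vector $v^{(n)}$ is supported on the indices with $|i-ns_0|\le(T+1)n_0h/\theta_1$. Choose values of $n$ spaced by $\lceil3(T+1)n_0h/(\theta_1s_0)\rceil$. This gives $k\asymp1/h$ vectors with disjoint supports, which eventually avoid the coordinates defining $C$.

Because $\theta_1<1$, we have $k\min_n\omega(v^{(n)})\to\infty$. Lemma 6 now contradicts (12). So only countably many $s$ are exceptional. ∎

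### D Proof of Theorem 5

For the lower bounds, use the whole array of errors as the coordinates in Appendix C. Different sample sizes now have disjoint coordinates. So all $k\asymp n_0$ values of $n\in[n_0,n_0/\theta_1]$ can be used. With the new constants, the factor $2\beta+1$ disappears from the second formula in (13). Thus $\omega(v^{(n)})\ge n_0^{-\theta_1^{1/\beta}-o(1)}$, and Lemma 6 gives the same contradiction.

For the upper bounds, the Hoeffding estimates in Lemma 4 are already summable over $n$. Apply (11) to each sample separately, with $N=n$ and with $\log n$ in place of $\log(N/b)$. Its right side becomes $2n^{-1-1/(2\ell)}$.

Only $|\tau-ns|\le5nw$ is needed, which leaves $O(1)$ grid points for each $b$. The total failure probability is $O((\log n)^3n^{-1-1/(2\ell)})$, which is summable. So (7) holds with the new $\nu$. The proof of Lemma 3 changes only in the value of $z$, and the proofs of Theorems 1 and 2 apply with the new constants. ∎

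### E Proof of Theorem 6

Suppose that such a procedure exists, and let $P_n(f)$ be the probability that $\hat q=0$ under $f$. Since the errors have a density, $P_n$ is continuous in the supremum norm. The closed sets
$$\{g\in C^1[0,1]:P_n(g)\ge2/3\text{ for all }n\ge N\},\qquad N=1,2,\dots,$$
cover the Banach space $C^1[0,1]$. By Baire's theorem, one of them contains a ball, with center $g_0$ say.

For small $d>0$, rounding the corner shows that $f=g_0+d(x-1/2)_+$ is a uniform limit of members of this ball. Hence $P_n(f)\ge2/3$ for all $n\ge N$, although $f$ has $q=1$. This is a contradiction. ∎
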